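# Optimal partitions under submodular shape constraints: the largest number of nonmajorized shape-types

Claude

*Autonomous unpublished manuscript*

**Abstract** Suppose that $n$ nonnegative numbers are to be divided into $p$ parts so as to maximize a Schur convex function of the part sums, and that the vector of part sizes, the shape, must lie in a given set. It suffices to examine one partition for each nonmajorized shape-type, and for positive numbers no shorter list serves all objectives. These types have been studied when each size has a lower and an upper bound. We determine their largest possible number when the shapes are the integer points of the base polytope of a submodular function. It is the Euler number $E_p$, which counts the alternating permutations of $p$ letters. Base polytopes are the only lattice polytopes of shapes for which the number stays bounded under integer dilations and translations.

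We also find the exact maximum when only prescribed partial sums are compared, and we list all nonmajorized shape-types in $E_p\,p^{O(1)}$ arithmetic operations. For majorization with respect to any finite reflection group, and polytopes whose edges are parallel to roots, the exact maximum is the Springer number. The upper bounds rest on a skew Bollobás theorem for cosets of parabolic subgroups.

**Keywords** Optimal partition · Schur convex function · Majorization · Base polytope · Alternating permutation · Reflection group

## 1. Introduction

Fix integers $n\ge1$ and $p\ge2$ and real numbers $\theta_1,\dots,\theta_n$, and put $N=\{1,\dots,p\}$. A *partition* $\pi=(\pi_1,\dots,\pi_p)$ distributes the indices $1,\dots,n$ among $p$ labelled, possibly empty, parts. Its *shape* is $(|\pi_1|,\dots,|\pi_p|)$. Its *part-sum vector* $\theta^\pi$ has $i$th coordinate $\sum_{j\in\pi_i}\theta_j$.

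For $x\in\mathbb R^p$ and $A\subseteq N$, write $x(A)=\sum_{i\in A}x_i$, and let $T_k(x)$ be the sum of the $k$ largest coordinates of $x$. Then $x$ *majorizes* $y$ if

$$x(N)=y(N)\quad\text{and}\quad T_k(x)\ge T_k(y)\ \text{ for }k=1,\dots,p-1. \tag{1.1}$$

A function $f$ is *Schur convex* if (1.1) implies $f(x)\ge f(y)$. Given such a function and a set $\Gamma$ of shapes, the problem is to maximize $f(\theta^\pi)$ over the partitions with shape in $\Gamma$.

Hwang and Rothblum (2005) solved this problem when the $\theta_j$ have one sign and some shape in $\Gamma$ majorizes all the others. Chang et al. (2006) took up the case in which there is no such shape. Call $x\in\Gamma$ *nonmajorized* if the only members of $\Gamma$ that majorize it are rearrangements of $x$, and call the class of a shape under rearrangement its *shape-type*. They showed that one partition for each nonmajorized shape-type is enough. For *bounded shapes*, where $\Gamma$ is given by $L_i\le x_i\le U_i$, they proved that there are at most $2^{p-1}$ such types when $p\ge4$. They also gave algorithms for listing the types and conjectured the bound $\binom{p-1}{\lfloor(p-1)/2\rfloor}$.

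The striking feature of their bound is that it does not depend on $n$. We ask which constraints have this feature, and how many candidates such constraints can require.

Let $g$ be a function on the subsets of $N$ with $g(\emptyset)=0$ that is *submodular*: $g(A)+g(B)\ge g(A\cup B)+g(A\cap B)$. Its *base polytope* is

$$B(g)=\{x\in\mathbb R^p:\ x(N)=g(N),\ x(A)\le g(A)\text{ for all }A\subseteq N\}. \tag{1.2}$$

When $g$ is integer-valued, $g(N)=n$ and $B(g)$ lies in the nonnegative orthant, $\Gamma(g)=B(g)\cap\mathbb Z^p$ is a set of shapes. Bounded shapes arise from $g(A)=\min\{U(A),\,n-L(N\setminus A)\}$. Other examples are shapes with bounds on the total sizes of nested groups of parts, and indegree vectors of the orientations of a graph.

The *minimization* of Schur convex functions over these sets is well understood, since they have a member majorized by all the others; see Dutta and Ray (1989), Tamir (1995) and Frank and Murota (2022). Schoot Uiterkamp (2022) characterized base polytopes by the persistence of this property under scalings and shifts. For *maximization*, the only general bound known to us is $p!$, the largest possible number of vertices.

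Let $E_p$ be the number of permutations $w$ of $N$ with $w(1)>w(2)<w(3)>\cdots$. These Euler numbers are $1,2,5,16,61,272$ for $p=2,\dots,7$, and $E_p\sim\frac4\pi(2/\pi)^p\,p!$ (Stanley, 2010). Our main result is that

$$\max_g\ \#\{\text{nonmajorized shape-types of }\Gamma(g)\}=E_p\qquad\text{for every }p\ge2, \tag{1.3}$$

where $n=g(N)$ is free to vary. For a lattice polytope of shapes that is not a base polytope, the number of types is unbounded under integer dilations and translations. So (1.3) covers the whole range of polytopes to which the approach of Chang et al. extends with a bound in $p$ alone. We do not treat their conjecture about the subclass of bounded shapes.

We prove (1.3) in two stronger forms. First, for every set $K$ of indices we find the exact maximum when only the sums $T_k$, $k\in K$, are compared. Second, we replace the permutations by any finite reflection group, in which case the maximum is the Springer number of the group.

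Niven (1968) and de Bruijn (1970) proved that the alternating permutations form a largest descent class, and Springer (1971) proved the analogue for reflection groups. In our setting these theorems correspond to weights that are linear up to sign on each level, whereas we need arbitrary weights on subsets. We bound the number of types by the rank of a matrix containing a triangular submatrix. This device comes from the proofs of the skew Bollobás theorem by Frankl (1982) and Kalai (1984), which build on Lovász (1977). The rank is estimated in one case by an argument of Solomon (1968), and in general with the divided differences of Bernstein et al. (1973) and Demazure (1973).

Section 2 relates nonmajorized shapes to chains of subsets. Section 3 proves the theorem on cosets, and Section 4 derives (1.3) and its refinement. Section 5 treats other reflection groups. Section 6 gives the enumeration algorithm.

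## 2. Nonmajorized shapes

Let $K$ be a nonempty subset of $\{1,\dots,p-1\}$. The *$K$-profile* of $x$ is $T_K(x)=(T_k(x))_{k\in K}$, and profiles are ordered coordinatewise. For a set $X$ of vectors with a common sum, let $\nu_K(X)$ be the number of maximal elements of $\{T_K(x):x\in X\}$. We omit $K$ when $K=\{1,\dots,p-1\}$. Thus $\nu(\Gamma)$ is the number of nonmajorized shape-types of $\Gamma$.

We first record why this number matters. Part (a) is Corollary 2.2 of Chang et al. (2006).

**Proposition 2.1.** *Let $\Gamma$ be a nonempty set of shapes.*

*(a) If all $\theta_j\ge0$, some list of $\nu(\Gamma)$ feasible partitions contains an optimal partition for every Schur convex $f$.*

*(b) If all $\theta_j>0$, no shorter list has this property. Moreover, a deterministic algorithm that accesses $f$ only by evaluation needs at least $\nu(\Gamma)-1$ evaluations in the worst case.*

**Proof:** Let $\Theta(r)$ be the sum of the $r$ largest $\theta_j$. A partition $\pi$ of shape $x$ satisfies

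$$T_k(\theta^\pi)\le\Theta(T_k(x))\quad\text{for all }k. \tag{2.1}$$

Equality holds for the partition $\pi(x)$ that fills the parts, from the largest to the smallest, with the numbers in decreasing order. Since $\Theta$ is nondecreasing, (a) follows by listing $\pi(x)$ for one $x$ of each nonmajorized type.

In (b), $\Theta$ is strictly increasing. By (2.1), the part-sum vectors $y_1,\dots,y_\nu$ of the listed partitions are nonmajorized among all feasible part-sum vectors, and none is a rearrangement of another. Let $f_0$ be $0$ on the vectors majorized by a feasible part-sum vector, and $1$ elsewhere. Obtain $f_j$ from $f_0$ by raising its value to $1$ on the rearrangements of $y_j$.

These functions are Schur convex, and $\pi$ is optimal for $f_j$ exactly when $\theta^\pi$ is a rearrangement of $y_j$. This proves the first claim. An algorithm that makes fewer than $\nu-1$ evaluations on $f_0$ behaves identically on two of the functions $f_j$, and so fails on one of them. □

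Nonpositive numbers are handled by replacing $\theta$ with $-\theta$ and $f(y)$ with $f(-y)$. If all $\theta_j\ge0$ and $f$ is a nondecreasing function of the $K$-profile, then (2.1) shows that $\nu_K(\Gamma)$ partitions suffice.

We use two standard facts (Edmonds, 1970; Fujishige, 2005). First, for a permutation $w$ of $N$, put $A_k(w)=\{w(1),\dots,w(k)\}$ and define $x^w$ by

$$x^w(A_k(w))=g(A_k(w)),\qquad k=1,\dots,p.$$

The vectors $x^w$ are the vertices of $B(g)$. Second, a polytope on which $x(N)$ is constant is a base polytope if and only if each of its edges is parallel to a difference $e_i-e_j$ of unit vectors.

Put $\phi_K(w)=(g(A_k(w)))_{k\in K}$.

**Lemma 2.2.** *Let $g$ be a real-valued submodular function, and let $X\subseteq B(g)$ contain the vertices of $B(g)$. Then the maximal $K$-profiles of $X$ are exactly the maximal vectors among the $\phi_K(w)$. If $\phi_K(w)$ is maximal, it equals $T_K(x^w)$.*

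**Proof:** If $w$ lists the coordinates of $x\in X$ in decreasing order, then $T_k(x)=x(A_k(w))\le g(A_k(w))$, so $T_K(x)\le\phi_K(w)$. Conversely, $\phi_K(w)\le T_K(x^w)$ for every $w$. Each member of either family therefore lies below a member of the other, and both claims follow. □

Outside the class of base polytopes, no bound in terms of $p$ is possible.

**Proposition 2.3.** *Let $P$ be a polytope with integer vertices on which $x(N)$ is constant, and suppose that $P$ is not a base polytope. For every integer $m\ge1$ there is $t\in\mathbb Z^p$ such that $\Gamma=(mP+t)\cap\mathbb Z^p$ consists of positive vectors and $\nu(\Gamma)>m$.*

**Proof:** Take an edge of $P$ that is parallel to no $e_i-e_j$. The vectors $c$ for which $\langle c,\cdot\rangle$ is maximized exactly on this edge form a nonempty relatively open subset of the hyperplane orthogonal to the edge. That hyperplane is none of the hyperplanes $c_i=c_j$. So we may choose $c$ with distinct coordinates, and after relabelling, $c_1>\dots>c_p$.

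Choose $t$ so that $x_1>\dots>x_p>0$ throughout $mP+t$. On this polytope,

$$\langle c,x\rangle=\sum_{k<p}(c_k-c_{k+1})T_k(x)+c_p\,x(N).$$

Hence every point of the dilated and translated edge is nonmajorized. That edge contains at least $m+1$ integer points, and their types are distinct. □

## 3. Triangular sequences of cosets

Let $W$ be a finite reflection group acting on a Euclidean space $V$. Denote its positive roots by $\Phi^+$, its simple reflections by $S$, its simple roots by $\alpha_s$ and its length function by $\ell$. For the basic facts used below, see Björner and Brenti (2005).

A reflection $s\in S$ is a *descent* of $w$ if $\ell(ws)<\ell(w)$, or equivalently if $w\alpha_s$ is negative. Otherwise it is an *ascent*. Let $\operatorname{Inv}(w)$ be the set of positive roots that $w$ makes negative. For $I\subseteq S$, let $W_I$ be the subgroup generated by $I$, with positive roots $\Phi_I^+$ and longest element $w_I$. Each coset $wW_I$ has a unique shortest element, which is its only element having no descent in $I$.

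For partitions, $W$ is the symmetric group acting by $we_i=e_{w(i)}$. The positive roots are $e_i-e_j$ with $i<j$, and we identify the transposition $(k,k+1)\in S$ with the index $k$.

Given $I,J\subseteq S$, call a sequence $w_1,\dots,w_m$ *triangular* if

$$w_aW_I\cap w_bW_J=\emptyset\quad\text{whenever }a<b. \tag{3.1}$$

Let $c(I,J)$ be the number of $w\in W$ satisfying

$$\operatorname{Inv}(w)\cap\Phi_J^+=\emptyset\quad\text{and}\quad\Phi_I^+\setminus\Phi_J^+\subseteq\operatorname{Inv}(w). \tag{3.2}$$

When $J=S\setminus I$, condition (3.2) says that the descent set of $w$ is $I$.

**Theorem 3.1.** *For all $I,J\subseteq S$, the largest length of a triangular sequence is $c(I,J)$.*

**Proof:** Let $\mathcal F_J$ be the space of real functions on $W$ that are constant on the cosets $wW_J$. Put $H=I\cap J$. Since $W_I\cap W_J=W_H$, two cosets $wW_I$ and $w'W_J$ that meet do so in a single coset of $W_H$.

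Given a nowhere vanishing $\rho\in\mathcal F_H$, define $M:\mathcal F_J\to\mathcal F_I$ by

$$(MF)(w)=\sum_{v\in wW_I}\rho(v)F(v). \tag{3.3}$$

In the bases of coset indicators, an entry of $M$ is nonzero exactly when the two cosets meet. A triangular sequence of length $m$ thus yields a nonsingular triangular $m\times m$ submatrix. For the upper bound it suffices to find $\rho$ with $\operatorname{rank}M\le c(I,J)$.

*The case $J=S\setminus I$.* We treat this case separately because it is elementary and is all that (1.3) requires. Take $\rho(v)=(-1)^{\ell(v)}$. For $u\in W$, let $J(u)$ be its set of ascents, and let $F_u$ be the indicator of $uW_{J(u)}$.

As $u$ is the unique shortest element of that coset, the $F_u$ are linearly independent. Those with $J(u)\supseteq J$ lie in $\mathcal F_J$ and number $|W|/|W_J|$, so they form a basis of $\mathcal F_J$. If $J(u)$ contains some $s\in I$, the terms of (3.3) for $v$ and $vs$ cancel, and $MF_u=0$. The remaining basis elements have $J(u)=J$, and there are $c(I,J)$ of them.

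*The general case.* Regard roots as linear forms, and put $\partial_sf=(f-sf)/\alpha_s$ for polynomials $f$ on $V$. We use the following facts (Bernstein et al., 1973; Demazure, 1973; for all finite reflection groups, Hiller, 1982, Chapter IV).

- The operator $\partial_w=\partial_{s_1}\cdots\partial_{s_r}$ does not depend on the reduced word $s_1\cdots s_r$ for $w$.
- The product $\partial_u\partial_v$ equals $\partial_{uv}$ if $\ell(uv)=\ell(u)+\ell(v)$, and is zero otherwise.
- $\partial_{w_I}f=\sum_{u\in W_I}u\bigl(f/\prod_{\alpha\in\Phi_I^+}\alpha\bigr)$.

Fix $\xi$ in the open fundamental chamber, and associate with $f$ the function $w\mapsto f(w^{-1}\xi)$. By interpolation, every function on $W$ arises in this way. Under this correspondence $\partial_s$ becomes the operator

$$(D_sF)(w)=\frac{F(w)-F(ws)}{\langle w\alpha_s,\xi\rangle}.$$

So the operators $D_w$ obey the same product rule, and

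$$(D_{w_I}F)(w)=\sum_{v\in wW_I}\frac{F(v)}{\delta_I(v)},\qquad\text{where }\delta_I(v)=\prod_{\alpha\in\Phi_I^+}\langle v\alpha,\xi\rangle\ne0. \tag{3.4}$$

Take $\rho=\delta_H/\delta_I$. It lies in $\mathcal F_H$ because $W_H$ permutes $\Phi_I^+\setminus\Phi_H^+$. Put $d=w_Iw_H$, so that

$$\operatorname{Inv}(d)=\Phi_I^+\setminus\Phi_H^+=\Phi_I^+\setminus\Phi_J^+\quad\text{and}\quad D_{w_I}=D_dD_{w_H}.$$

For $F\in\mathcal F_J$, formula (3.4) applied to $H$ gives $D_{w_H}(\delta_HF)=|W_H|F$. Hence

$$MF=D_{w_I}(\delta_HF)=|W_H|\,D_dF.$$

We now use the Schubert basis, in the form of functions on $W$ (Kostant and Kumar, 1986). Let $w_0=w_S$, let $G_{w_0}$ be the indicator of $\{w_0\}$, and put $G_u=D_{u^{-1}w_0}G_{w_0}$. The product rule gives

$$D_vG_u=\begin{cases}G_{uv^{-1}}&\text{if }\ell(uv^{-1})=\ell(u)-\ell(v),\\0&\text{otherwise.}\end{cases} \tag{3.5}$$

In particular, $G_{us}=D_sG_u$ when $s$ is a descent of $u$. Downward induction on $\ell(u)$ then shows that $G_u(u)\ne0$, and that $G_u$ vanishes at every other element of length at most $\ell(u)$. So the $G_u$ are linearly independent.

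If $u$ has no descent in $J$, then $D_sG_u=0$ for all $s\in J$, which means that $G_u\in\mathcal F_J$. These $|W|/|W_J|$ functions form a basis of $\mathcal F_J$. By (3.5), $MG_u$ vanishes unless $\ell(ud^{-1})=\ell(u)-\ell(d)$, which is equivalent to $\operatorname{Inv}(d)\subseteq\operatorname{Inv}(u)$. Thus only basis elements satisfying (3.2) survive, and $\operatorname{rank}M\le c(I,J)$.

*Attainment.* Suppose that $w,w'$ satisfy (3.2) and that $wW_I$ meets $w'W_J$. Let $v$ be the shortest element of the intersection. Since $w'$ is the shortest element of $w'W_J$, we have $\ell(w')\le\ell(v)$, with equality only if $v=w'$. Since $v$ is shortest in $vW_H$,

$$\operatorname{Inv}(v)\cap\Phi_I^+\subseteq\Phi_I^+\setminus\Phi_H^+=\operatorname{Inv}(w)\cap\Phi_I^+.$$

As $v\in wW_I$, this gives $\ell(v)\le\ell(w)$, with equality only if $v=w$. Hence $w'=w$ or $\ell(w')<\ell(w)$. The elements satisfying (3.2), listed by nondecreasing length, therefore form a triangular sequence. □

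*Example 3.1.* In the symmetric group, take $I=S\setminus\{k\}$ and $J=S\setminus\{l\}$ with $k<l$. Then (3.1) says that $A_k(w_a)\not\subseteq A_l(w_b)$ for $a<b$, and $c(I,J)=\binom{k+p-l}{k}$. This case of Theorem 3.1 is the skew Bollobás theorem.

We next show how maximal profiles produce triangular sequences. Choose vectors $\omega_s$ such that $\langle\omega_s,\alpha_t\rangle$ is $1$ for $t=s$ and $0$ otherwise. Then $\omega_s$ is fixed by $W_{S\setminus\{s\}}$. For the symmetric group we take $\omega_k=e_1+\dots+e_k$, so that $w\omega_k$ is the indicator vector of $A_k(w)$.

Let $K\subseteq S$, and let $h$ be any real function on the vectors $w\omega_s$ with $s\in K$. The *$h$-profile* of $w$ is $(h(w\omega_s))_{s\in K}$. Call $w$ *locally maximal* if, for every $s\in K$,

$$h(v\omega_s)\le h(w\omega_s)\quad\text{whenever }v\omega_t=w\omega_t\text{ for all }t\in K\setminus\{s\}.$$

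An element whose $h$-profile is maximal is locally maximal.

**Lemma 3.2.** *Let $K$ be the disjoint union of $K_1$ and $K_2$, and put $I=S\setminus K_2$ and $J=S\setminus K_1$. Suppose that no component of the Coxeter diagram on $I$ contains two members of $K_1$, and that no component of the diagram on $J$ contains two members of $K_2$. Then the locally maximal elements have at most $c(I,J)$ distinct $h$-profiles.*

**Proof:** Let $w$ be locally maximal, let $u\in W_I$ and let $s\in K_1$. The group $W_I$ is the direct product of the groups belonging to the components of $I$. Let $u'$ be the factor of $u$ for the component containing $s$. Then $u'\omega_s=u\omega_s$, and $u'$ fixes $\omega_t$ for every other $t\in K$. Local maximality, applied to $wu'$, gives

$$h(v\omega_s)\le h(w\omega_s)\quad\text{for all }v\in wW_I\text{ and }s\in K_1.$$

Likewise, this inequality holds for all $v\in wW_J$ and $s\in K_2$.

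Choose locally maximal elements $w_1,\dots,w_m$ with distinct $h$-profiles, ordered so that

$$\psi(w)=\sum_{s\in K_1}h(w\omega_s)-\sum_{s\in K_2}h(w\omega_s)$$

is nondecreasing along the sequence. Suppose that $v\in w_aW_I\cap w_bW_J$ with $a<b$. The group $W_J$ fixes $\omega_s$ for $s\in K_1$, and $W_I$ fixes $\omega_s$ for $s\in K_2$. Therefore

$$h(w_b\omega_s)=h(v\omega_s)\le h(w_a\omega_s)\quad(s\in K_1),$$
$$h(w_a\omega_s)=h(v\omega_s)\le h(w_b\omega_s)\quad(s\in K_2).$$

The two profiles differ, so one of these inequalities is strict. This gives $\psi(w_b)<\psi(w_a)$, a contradiction. The sequence is thus triangular, and Theorem 3.1 applies. □

## 4. The number of nonmajorized shape-types

Let $K=\{k_1<\dots<k_r\}$, and put $k_0=0$ and $k_{r+1}=p$. Let $E(p,K)$ be the number of ordered partitions $(B_0,\dots,B_r)$ of $N$ with $|B_j|=k_{j+1}-k_j$ and

$$B_0>B_1<B_2>B_3<\cdots. \tag{4.1}$$

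Here $B>B'$ means that every member of $B$ exceeds every member of $B'$.

**Theorem 4.1.** *Let $g$ be a real-valued submodular function, and let $X\subseteq B(g)$ contain the vertices of $B(g)$. Then $\nu_K(X)\le E(p,K)$. For every $p$ and $K$, equality holds for some set $\Gamma(g)$ of positive shapes.*

**Proof:** Put $K_1=\{k_1,k_3,\dots\}$ and $K_2=\{k_2,k_4,\dots\}$. The Coxeter diagram of the symmetric group is a path, so the hypothesis of Lemma 3.2 holds.

The *blocks* of a permutation $w$ are the sets $B_j=A_{k_{j+1}}(w)\setminus A_{k_j}(w)$. The first condition of (3.2) says that $w$ lists each block in increasing order, and that $B_1<B_2$, $B_3<B_4$, and so on. The second says that $B_0>B_1$, $B_2>B_3$, and so on. Hence $c(I,J)=E(p,K)$. The upper bound follows from Lemmas 2.2 and 3.2, with $h(w\omega_k)=g(A_k(w))$.

For the lower bound, let $\varepsilon_k$ be $1$ on $K_1$, $-1$ on $K_2$ and $0$ elsewhere. Given positive integers $a_1,\dots,a_p$, put $Q=2a(N)$ and

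$$g(A)=Q\,|A|\,(2p-|A|)+\varepsilon_{|A|}\,a(A). \tag{4.2}$$

For distinct $i,j\notin A$,

$$g(A\cup\{i\})+g(A\cup\{j\})-g(A)-g(A\cup\{i,j\})\ge2Q-4a(N)=0,$$

so $g$ is submodular. Also $g(A\cup\{i\})-g(A)\ge Q-2a(A)-a_i>0$. Every $x\in B(g)$ therefore has $x_i\ge g(N)-g(N\setminus\{i\})>0$.

Take $a_i=2^i$. Let the blocks of $w$ satisfy (4.1), and suppose that $\phi_K(v)\ge\phi_K(w)$. We claim that $v$ has the same blocks as $w$. If not, let $i$ be the largest element that changes its block, say from block $j$ under $w$ to block $j'$ under $v$.

For $\min(j,j')<q\le\max(j,j')$, the element $i$ is the largest one in the symmetric difference of $A_{k_q}(v)$ and $A_{k_q}(w)$. So $a(A_{k_q}(v))-a(A_{k_q}(w))$ has the sign of $j-j'$. Since $\phi_K(v)\ge\phi_K(w)$, the number $\varepsilon_{k_q}$ has this sign for all such $q$. These signs alternate, which forces $j'=j\pm1$ with $j$ odd.

By (4.1), every member of $B_{j'}$ then exceeds $i$, and so stays in block $j'$ under $v$. That block also receives $i$, which makes it too large. The claim follows. The ordered partitions (4.1) therefore give $E(p,K)$ distinct maximal vectors $\phi_K(w)$, and Lemma 2.2 completes the proof. □

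For instance, $E(p,\{k,k+1\})=\binom{p-1}{k}$. Taking all indices gives (1.3), and in that case a small value of $n$ already attains the bound.

**Theorem 4.2.** *Every set $\Gamma(g)$ of shapes has at most $E_p$ nonmajorized shape-types. For every $p\ge2$, equality holds for some set $\Gamma(g)$ of positive shapes with $n=p^3(p+1)$.*

**Proof:** The bound is Theorem 4.1 with $K=\{1,\dots,p-1\}$. For equality use (4.2) with $a_i=i$, so that $n=Qp^2=p^3(p+1)$.

If $w(1)>w(2)<w(3)>\cdots$, the numbers $c_k=\varepsilon_k(w(k)-w(k+1))$ are positive. Summation by parts gives

$$\sum_{k<p}c_k\,g(A_k(v))=\sum_{i=1}^pw(i)v(i)+\text{a term independent of }v.$$

By the Cauchy–Schwarz inequality, this is maximized only by $v=w$. The $E_p$ alternating permutations thus have distinct maximal vectors $\phi(w)$. □

*Example 4.1.* For $p=4$ the construction has $n=320$. Its five nonmajorized shape-types are as follows.

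| $w$ | $\phi(w)$ | Shape-type |
|---|---|---|
| 2143 | (142, 237, 307) | {142, 95, 70, 13} |
| 3142 | (143, 236, 308) | {143, 93, 72, 12} |
| 3241 | (143, 235, 309) | {143, 92, 74, 11} |
| 4132 | (144, 235, 308) | {144, 91, 73, 12} |
| 4231 | (144, 234, 309) | {144, 90, 75, 11} |

Integer dilations and translations preserve the class of base polytopes with integer vertices. Theorem 4.2 and Proposition 2.3 therefore give a dichotomy.

**Corollary 4.3.** *Let $P$ be a polytope with integer vertices on which $x(N)$ is constant. Consider the sets of shapes $(mP+t)\cap\mathbb Z^p$, where $m\ge1$ is an integer, $t\in\mathbb Z^p$, and $mP+t$ lies in the nonnegative orthant. If $P$ is a base polytope, each of them has at most $E_p$ nonmajorized shape-types. Otherwise their numbers of nonmajorized shape-types are unbounded.*

The bound also applies to a different kind of constraint, with no assumption on signs.

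**Corollary 4.4.** *Let the $\theta_j$ be arbitrary real numbers. Suppose that the only constraint is that each index $j$ go to a part in a given nonempty set $N_j\subseteq N$. Then some list of at most $E_p$ feasible partitions contains an optimal partition for every Schur convex $f$. For every $p$ there are instances, with all $\theta_j=1$, in which no shorter list does so.*

**Proof:** The convex hull of the set $X$ of feasible part-sum vectors is the Minkowski sum of the simplices $\theta_j\operatorname{conv}\{e_i:i\in N_j\}$. Its edges are parallel to differences of unit vectors, so it is a base polytope. Its vertices belong to $X$, and Theorem 4.1 gives $\nu(X)\le E_p$.

For nonempty $C\subseteq N$, let $\chi_C(A)$ be $1$ if $A$ meets $C$ and $0$ otherwise. With $a$ and $\varepsilon$ as in Theorem 4.2, Möbius inversion gives integers $m_C$ such that $\varepsilon_{|A|}a(A)=\sum_Cm_C\chi_C(A)$. Choose an integer $m$ with every $m+m_C$ positive, and create $m+m_C$ indices having $N_j=C$ and $\theta_j=1$.

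The resulting polytope is $B(g')$, where $g'=\sum_C(m+m_C)\chi_C$. This function differs from (4.2) by a function of $|A|$, so $\nu(X)=E_p$ by Lemma 2.2. The functions $f_j$ in the proof of Proposition 2.1(b) show that no shorter list suffices. □

## 5. Majorization under other reflection groups

Now let $W$ be any finite reflection group whose roots span $V$. Put

$$T_s(x)=\max_{w\in W}\langle w\omega_s,x\rangle,\qquad s\in S.$$

If $x$ lies in the chamber spanned by the vectors $w\omega_s$, $s\in S$, then $T_s(x)=\langle w\omega_s,x\rangle$ for all $s$. These numbers determine the orbit of $x$.

Say that $x$ *$W$-majorizes* $y$ if $T_s(x)\ge T_s(y)$ for all $s$. Equivalently, $y\in\operatorname{conv}(Wx)$; see Eaton and Perlman (1977). Every $W$-invariant convex function respects this order. Let $\nu_W(P)$ be the number of maximal vectors among the $(T_s(x))_{s\in S}$ with $x\in P$. It counts the nonmajorized points of $P$ up to the action of $W$.

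The Coxeter diagram is a forest, so $S$ is a disjoint union $I\cup J$ with no edge inside $I$ or inside $J$. The *Springer number* $\beta(W)$ is the number of elements whose descent set is $I$ (Springer, 1971; Arnold, 1992).

**Theorem 5.1.** *Let $P\subset V$ be a polytope.*

*(a) If every edge of $P$ is parallel to a root, then $\nu_W(P)\le\beta(W)$. Equality holds for some such $P$.*

*(b) Otherwise, $\nu_W(P+t)$ is infinite for some $t\in V$.*

**Proof:** We use two facts from Ardila et al. (2020, Section 2). The edges of $P$ are parallel to roots if and only if its support function $h(c)=\max_{x\in P}\langle c,x\rangle$ is linear on every chamber. A continuous function that is linear on every chamber is a support function if and only if it is convex across every wall.

(a) For each $w$ there is a vertex $x^w$ with $\langle w\omega_s,x^w\rangle=h(w\omega_s)$ for all $s$, and hence $T_s(x^w)\ge h(w\omega_s)$. If $x\in P$ lies in the chamber of $w$, then $T_s(x)\le h(w\omega_s)$ for all $s$. As in Lemma 2.2, $\nu_W(P)$ is therefore the number of maximal $h$-profiles. Lemma 3.2, with $K_1=I$ and $K_2=J$, bounds this number by $c(I,J)=\beta(W)$.

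For equality, fix $\xi$ in the open fundamental chamber. Let $\varepsilon_s$ be $-1$ on $I$ and $1$ on $J$. Define $h_0(w\omega_s)=\varepsilon_s\langle\xi,w\omega_s\rangle$, and extend $h_0$ linearly on each chamber. This is well defined because the chambers form a simplicial fan and the orbits $W\omega_s$ are disjoint.

The support function $h_1$ of $\operatorname{conv}(W\xi)$ is linear on each chamber, strictly convex across each wall, and constant on each orbit $W\omega_s$. For large $Q$, the function $Qh_1+h_0$ is thus the support function of a polytope as in (a). Its profiles are those of $h_0$, shifted by a fixed vector.

Suppose that $w$ has descent set $I$. Then $\langle w^{-1}\xi,\alpha_s\rangle$ has sign $\varepsilon_s$, so $w^{-1}\xi=\sum_s\varepsilon_sc_s\omega_s$ with all $c_s>0$. Consequently,

$$\sum_sc_s\,h_0(v\omega_s)=\langle\xi,vw^{-1}\xi\rangle,$$

which is maximized only by $v=w$. This gives $\beta(W)$ distinct maximal profiles.

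(b) Take an edge that is parallel to no root. As in Proposition 2.3, it is the set of maximizers of $\langle c,\cdot\rangle$ for some $c$ in an open chamber. Write $c=\sum_sc_s\,w\omega_s$ with all $c_s>0$. For large $\lambda$, the polytope $P+\lambda c$ lies in that chamber, where $\langle c,x\rangle=\sum_sc_sT_s(x)$. All points of the translated edge are then nonmajorized, and they lie in distinct orbits. □

The construction in (a) works with any subset of $S$ in place of $I$. Theorem 5.1 therefore contains Springer's theorem that no descent class has more than $\beta(W)$ elements.

*Example 5.1.* For the signed permutations of $p$ coordinates, the polytopes in (a) are the bisubmodular polyhedra, and $\beta(W)=3,11,57,361$ for $p=2,3,4,5$. The convex hull of the degree vectors of the spanning subgraphs of a graph on $N$ is such a polytope, being a sum of segments parallel to vectors $e_i+e_j$. So, given a target degree vector, at most $\beta(W)$ subgraphs suffice to attain the largest deviation from the target in every norm invariant under permutations and sign changes.

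## 6. Identifying all nonmajorized shape-types

We count arithmetic operations and comparisons, and assume that $g$ is given by an evaluation oracle. We need one result on matrix multiplication: an $R\times R^{0.1}$ matrix can be multiplied by an $R^{0.1}\times R$ matrix in $R^2(\log R)^{O(1)}$ arithmetic operations (Coppersmith, 1982; see also Williams, 2014).

In this section a *chain* is a sequence of subsets of $N$, each obtained from the previous one by adding one element. Permutations correspond to chains from $\emptyset$ to $N$. Sort the subsets by their $g$-values, breaking ties arbitrarily, and let $h(A)$ be the position of $A$ in the resulting increasing list.

A chain is *locally maximal* if each interior member has a larger $h$-value than the only other set strictly between its two neighbours. Since $h$ is injective, Lemma 3.2 shows that two nested sets differing in $j$ elements are joined by at most $E_j$ locally maximal chains. Here $E_1=1$.

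**Algorithm 1** (Listing the nonmajorized shape-types of $\Gamma(g)$). Put $k=\lfloor p/2\rfloor$ and compute $g$ and $h$ on all subsets. Carry out steps (a)–(c) for every $k$-subset $A$, and then step (d).

(a) By exhaustive search, list the locally maximal chains $C$ from $\emptyset$ to $A$ and the locally maximal chains $C'$ from $A$ to $N$.

(b) For each $C$ and each $k$-subset $A'$, let $Y(C,A')$ be the number of chains from $\emptyset$ to $A'$ whose $g$-value at every level is at least that of $C$. Define $Z(A',C')$ in the same way for chains from $A'$ to $N$. Define $Y_0$ and $Z_0$ by requiring equality at every level. Compute these four matrices by dynamic programming over subsets.

(c) Compute $YZ$ and $Y_0Z_0$. Whenever their $(C,C')$ entries agree, keep the permutation obtained by joining $C$ and $C'$.

(d) Sort the kept permutations by $\phi(w)$, and output one shape $x^w$ for each value that occurs.

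**Theorem 6.1.** *Algorithm 1 outputs exactly one shape of each nonmajorized shape-type of $\Gamma(g)$. It uses $2^p$ evaluations of $g$ and $E_p\,p^{O(1)}$ arithmetic operations and comparisons.*

**Proof:** Let $w$ be obtained by joining $C$ and $C'$. The $(C,C')$ entry of $YZ$ counts the permutations $v$ with $\phi(v)\ge\phi(w)$. The same entry of $Y_0Z_0$ counts those with $\phi(v)=\phi(w)$. Thus $w$ is kept exactly when $\phi(w)$ is maximal.

Given a maximal vector $\phi$, choose among the chains realizing it one with the largest sum of $h$-values. Replacing a member by a set of larger $h$-value cannot lower its $g$-value. By maximality such a replacement preserves $\phi$, contrary to the choice of the chain. So this chain is locally maximal, and both of its halves are listed in (a). Lemma 2.2 now gives correctness.

Put $R=E_{p-k}$. From $E_j=\Theta(j!\,(2/\pi)^j)$ we obtain

$$\binom pkR^2=O(p\,E_p). \tag{6.1}$$

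The preprocessing and steps (a) and (b) cost $2^{O(p)}\sqrt{p!}=O(E_p)$ operations in total. In step (c), the outer dimensions are at most $R$, and the inner dimension is at most $2^p$, which is less than $R^{0.1}$ for large $p$. Each product therefore costs $R^2p^{O(1)}$ operations. By (6.1), steps (c) and (d) cost $E_p\,p^{O(1)}$ in total. □

By Theorem 4.2 the output can contain $E_p$ shapes, so the worst-case running time is optimal up to a polynomial factor. For nonnegative $\theta_j$, the output and Proposition 2.1(a) solve the partition problem with at most $E_p$ evaluations of $f$. By Proposition 2.1(b), no deterministic algorithm that accesses $f$ only by evaluation can always do so with fewer than $E_p-1$.

## References

Ardila F, Castillo F, Eur C, Postnikov A (2020) Coxeter submodular functions and deformations of Coxeter permutahedra. Adv Math 365:107039

Arnold VI (1992) The calculus of snakes and the combinatorics of Bernoulli, Euler and Springer numbers of Coxeter groups. Russ Math Surv 47(1):1–51

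Bernstein IN, Gelfand IM, Gelfand SI (1973) Schubert cells and cohomology of the spaces G/P. Russ Math Surv 28(3):1–26

Björner A, Brenti F (2005) Combinatorics of Coxeter groups. Springer, New York

Chang FH, Chen HB, Guo JY, Hwang FK, Rothblum UG (2006) One-dimensional optimal bounded-shape partitions for Schur convex sum objective functions. J Comb Optim 11:321–339

Coppersmith D (1982) Rapid multiplication of rectangular matrices. SIAM J Comput 11:467–471

de Bruijn NG (1970) Permutations with given ups and downs. Nieuw Arch Wisk (3) 18:61–65

Demazure M (1973) Invariants symétriques entiers des groupes de Weyl et torsion. Invent Math 21:287–301

Dutta B, Ray D (1989) A concept of egalitarianism under participation constraints. Econometrica 57:615–635

Eaton ML, Perlman MD (1977) Reflection groups, generalized Schur functions, and the geometry of majorization. Ann Probab 5:829–860

Edmonds J (1970) Submodular functions, matroids, and certain polyhedra. In: Combinatorial structures and their applications. Gordon and Breach, New York, pp 69–87

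Frank A, Murota K (2022) Decreasing minimization on M-convex sets: background and structures. Math Program 195:977–1025

Frankl P (1982) An extremal problem for two families of sets. Eur J Comb 3:125–127

Fujishige S (2005) Submodular functions and optimization, 2nd edn. Elsevier, Amsterdam

Hiller H (1982) Geometry of Coxeter groups. Pitman, Boston

Hwang FK, Rothblum UG (2005) Partition-optimization with Schur convex sum objective functions. SIAM J Discrete Math 18:512–524

Kalai G (1984) Intersection patterns of convex sets. Israel J Math 48:161–174

Kostant B, Kumar S (1986) The nil Hecke ring and cohomology of G/P for a Kac–Moody group G. Adv Math 62:187–237

Lovász L (1977) Flats in matroids and geometric graphs. In: Combinatorial surveys. Academic Press, London, pp 45–86

Niven I (1968) A combinatorial problem of finite sequences. Nieuw Arch Wisk (3) 16:116–123

Schoot Uiterkamp MHH (2022) A characterization of simultaneous optimization, majorization, and (bi)submodular polyhedra. arXiv:2201.06596

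Solomon L (1968) A decomposition of the group algebra of a finite Coxeter group. J Algebra 9:220–239

Springer TA (1971) Remarks on a combinatorial problem. Nieuw Arch Wisk (3) 19:30–36

Stanley RP (2010) A survey of alternating permutations. Contemp Math 531:165–196

Tamir A (1995) Least majorized elements and generalized polymatroids. Math Oper Res 20:583–589

Williams R (2014) Nonuniform ACC circuit lower bounds. J ACM 61(1), Article 2
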